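# When false zeros are harmless: fitting a one-mode latent space model to combined one-mode and two-mode networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Latent space model; Misspecification; One-mode network; Two-mode network

**Abstract.** A one-mode network and a two-mode network can be merged into a single graph by recording every pair of second-mode nodes as unlinked. Fitting a one-mode latent space model to this zero-filled graph is generally expected to bias the latent vectors. It is shown that this expectation can fail completely. Suppose that the graph is sparse, the two node types have the same latent distribution, and each first-mode node has nearly proportional activity in the two networks. Then the zero-filled estimator is consistent, and in a range of densities it attains the information bound of the correct model. None of the three requirements can be dropped. A nonvanishing density, or any difference between the latent distributions, causes inconsistency. Unequal activity acts through an explicit index, whose critical value is determined for well-conditioned Gaussian latent vectors.

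## 1. Introduction

Many network datasets contain two types of nodes. On a review platform, users befriend users and review businesses, while no relation between businesses is recorded. The friendships form a one-mode network and the reviews form a two-mode network. Building on Hoff et al. (2002), Ma et al. (2020) and Zhang et al. (2022), Fan et al. (2024) proposed a latent space model for such data. In it, the two networks share latent vectors and have separate degree parameters.

There is also an obvious shortcut. One can disregard the node types, fill the business–business block with zeros, and use software for ordinary graphs. Remark 2 of Fan et al. (2024) warns that this may cause bias, and their simulations use it as a baseline, called jOLSM. The warning is natural, since a fixed fraction of the adjacency matrix has been invented.

Their tables nevertheless contain a puzzle. In the largest dense design with two latent dimensions, the relative error for the latent vectors is 0.095 for the shortcut and 0.021 for the correct model. In the corresponding sparse design, the errors are 0.065 and 0.073. In both designs, the shortcut's error for the degree parameters stays essentially constant as the network grows. This leads to our question: *when does zero-filling bias the latent vectors?*

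To our knowledge, existing theory does not answer it. Recent likelihood theory, such as Tian et al. (2026), concerns correctly specified models. The misspecification bounds of Ma et al. (2020) require the true log-odds to be close to the fitted class, whereas a zero block has log-odds $-\infty$. Modell et al. (2022) describe spectral embeddings of multipartite networks, and Cai et al. (2016) treat an unobserved block as missing. Edges deleted uniformly at random are absorbed by the intercept of a sparse logistic model (see, e.g., arXiv:2612.24911), but an intercept cannot absorb a deleted block. The closest work is Davison and Austern (2023). They identify limits of embedding objectives and show that positive definite inner products can fail to recover a network's structure. Here the same limitation protects the estimator.

In this paper, we decompose the zero-filled network into a genuine one-mode model and two corrections. One is negative semidefinite, so an inner-product model cannot exploit it. The other is positive semidefinite and arises only from unequal activity in the two networks. Using this decomposition, we prove an error bound and an efficiency result, and we identify three sources of inconsistency. For nearly proportional activity, these results give a necessary and sufficient condition for consistency. For Gaussian latent vectors, we also find how much unequal activity can be tolerated.

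Section 2 defines the estimator and gives the decomposition. Section 3 states the theorems, Section 4 compares them with the published simulations, and Section 5 concludes. Proofs are in the Appendix.

## 2. Models and methodology

### 2.1. Model and notations

Let $\mathcal V_1$ and $\mathcal V_2$ contain $n_1$ and $n_2$ nodes, and let $n=n_1+n_2$. The symmetric matrix $A$, with zero diagonal, records links within $\mathcal V_1$. The matrix $D$ records links between $\mathcal V_1$ and $\mathcal V_2$. Given the node parameters, links are independent, with
$$
\begin{aligned}
\operatorname{logit}P(A_{ii'}=1)&=\ln\rho+\alpha_i+\alpha_{i'}+Z_i^\top Z_{i'},\\
\operatorname{logit}P(D_{ij}=1)&=\ln\rho+\beta_i+\gamma_j+Z_i^\top W_j,
\end{aligned}\tag{1}
$$
where $Z_i,W_j\in\mathbb R^k$. This is the model of Fan et al. (2024), with a density parameter $\rho\in(0,1]$ displayed separately.

The four families $(\alpha_i,\beta_i)$, $Z_i$, $\gamma_j$ and $W_j$ are mutually independent i.i.d. samples from fixed laws. Write $\nu$ and $\omega$ for the laws of $Z$ and $W$. Let $\phi(z)=\ln\mathbb Ee^{z^\top Z}$, and let $\Sigma=\operatorname{Cov}(Z)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$.

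We take $n_1=\lfloor\pi n\rfloor$ with $\pi\in(0,1)$. A generic node $U$ is of the first mode with probability $\pi$. Let $\chi$ be the indicator of that event, and let $x$ be the node's latent vector. Put
$$
f_\alpha=\chi e^\alpha,\qquad f_\beta=\chi e^\beta,\qquad f_\gamma=(1-\chi)e^\gamma,
$$
with means $m_\alpha,m_\beta,m_\gamma$. A prime on a random variable denotes an independent copy, $\mathbb E'$ averages over that copy only, and a subscript $u$ refers to node $u$. Define
$$
K(U,U')=(f_\alpha f_\alpha'+f_\beta f_\gamma'+f_\gamma f_\beta')\,e^{x^\top x'}.
$$
Any two distinct nodes are then linked with probability $\rho K/(1+\rho K)$.

### 2.2. Parameter estimation

Let $B=\begin{pmatrix}A&D\\D^\top&0\end{pmatrix}$. The zero-filled estimator $(\hat a,\hat X)$ is any measurable minimizer of
$$
L(a,X)=\sum_{u,v}\{\ln(1+\rho e^{\theta_{uv}})-B_{uv}\theta_{uv}\},\qquad \theta_{uv}=a_u+a_v+X_u^\top X_v,\tag{2}
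$$
over $|a_u|\le M$ and $X_u\in\mathbb R^k$ with $\|X_u\|\le M$ and $\sum_{u\in\mathcal V_1}X_u=0$. For orthogonal $O$ and $c\in\mathbb R^k$, the matrix $\theta$ is unchanged by
$$
(a_u,X_u)\mapsto(a_u-c^\top OX_u-\|c\|^2/2,\ OX_u+c).\tag{3}
$$
We therefore measure the error for the shared latent vectors by
$$
\mathcal R_n=\min_O\frac1{n_1}\sum_{i\in\mathcal V_1}\|O\hat X_i-Z_i\|^2.
$$

### 2.3. A decomposition of the zero-filled network

Let $m=(m_\alpha^2+2m_\beta m_\gamma)^{1/2}$ and
$$
d=\frac{m_\alpha f_\alpha+m_\gamma f_\beta+m_\beta f_\gamma}{m},\qquad r=f_\alpha-\frac{m_\alpha}{m_\beta}f_\beta,\qquad t=d-\frac m{m_\beta}f_\beta.
$$
For a first-mode node, put $s=m_\alpha f_\alpha/(md)$. When $\nu=\omega$ and $\rho\to0$, this is the limiting share of its links that belong to $A$. The weighted mean and standardized variance of $s$ are
$$
p=\frac{m_\alpha^2}{m_\alpha^2+m_\beta m_\gamma},\qquad \eta=\frac{\mathbb E\{\chi d(s-p)^2\}}{p(1-p)\,\mathbb E(\chi d)}\in[0,1).
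$$
The *activity index* $\kappa\in[0,1)$ is the nonnegative root of
$$
\kappa^2+(1-p)(1-\eta)\kappa-\eta=0.\tag{4}
$$
It vanishes exactly when $\alpha-\beta$ is constant.

**Proposition 1.** *(a) We have $\mathbb Ed=m$, $\mathbb Er=\mathbb Et=0$, and*
$$
K=(dd'+rr'-tt')\,e^{x^\top x'}.\tag{5}
$$
*(b) The operator $T_0g=\{r\mathbb E(rg)-t\mathbb E(tg)\}/(md)$ is self-adjoint for the weight $md$. Its nonzero eigenvalues are the nonzero roots of (4).*

**Remark 1.** The first term of (5) is a one-mode model on all $n$ nodes, with the true latent vectors and degree parameters $\ln d$. The third term cancels it on $\mathcal V_2\times\mathcal V_2$. This term is large, but it is negative semidefinite. The second term is positive semidefinite and can compete with a true latent dimension.

**Remark 2.** Let $\Phi(x)=(x^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Phi(x),\Phi(x')\rangle=e^{x^\top x'}$. The relevant distance between the modes is the maximum mean discrepancy (Gretton et al., 2012)
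$$
\mathrm{MMD}=\|\mathbb E\Phi(Z)-\mathbb E\Phi(W)\|.
$$
For bounded latent vectors, it vanishes if and only if $\nu=\omega$.

## 3. Theoretical results

We use the following conditions.

(C1) $\mathbb EZ=\mathbb EW=0$, $\lambda_k>0$, and $|\alpha|,|\beta|,|\gamma|\le R$. Moreover, $\rho\to\rho_0\in[0,1]$ and $n\rho/\ln n\to\infty$.

(C2) $\|Z\|\le R$ and $\|W\|\le R$.

(C3) The supports of $(\alpha,\beta)$ and $Z$ have nonempty interiors in $\mathbb R^2$ and $\mathbb R^k$.

Condition (C3) is used only for negative results. The first theorem shows that the false zeros can be harmless.

**Theorem 1.** *Assume (C1) and (C2). There are $c_0,M_0>0$, depending only on $k,R,\pi,\lambda_k$, such that the following hold whenever $M\ge M_0$ and $\alpha-\beta$ lies in an interval of length $c_0$.*

*(a) For some orthogonal $O$, and a constant $C$ depending only on $k,R,\pi,\lambda_k,M$,*
$$
\Big[\frac1n\sum_u\{(\hat a_u-\ln d_u)^2+\|O\hat X_u-x_u\|^2\}\Big]^{1/2}\le C(\mathrm{MMD}+\rho)+O_p\{(n\rho)^{-1/2}\}.
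$$
*(b) If $\nu=\omega$ and $n\rho^3\to0$, then $n\rho\,\mathcal R_n\to\mathbb E\operatorname{tr}(\mathcal I^{-1})$ in probability, where*
$$
\mathcal I=(m_\alpha e^\alpha+m_\gamma e^\beta)\,e^{\phi(Z)}\nabla^2\phi(Z).
$$

To first order, $n\rho\mathcal I$ is the Fisher information for $Z_i$ in the correct model (1), when $\alpha_i,\beta_i$ are nuisance parameters and all other nodes are known. Its two summands come from $A$ and $D$. Thus the misspecified estimator uses both networks with full first-order efficiency. Its degree parameters remain biased, since they converge to $\ln d$.

For the converse, define
$$
\bar\Sigma=\mathbb E\{e^{\phi(Z)}\nabla^2\phi(Z)\}/\mathbb Ee^{\phi(Z)}.
$$

**Theorem 2.** *Assume (C1)–(C3), and suppose that at least one of the following holds:*

*(a) $\rho_0>0$; (b) $\nu\ne\omega$; (c) $\kappa>\lambda_{\min}(\bar\Sigma)$.*

*Then, for every sufficiently large $M$, there is $c>0$ such that $P(\mathcal R_n\ge c)\to1$.*

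Since $\mathcal R_n$ involves only $\mathcal V_1$, the second-mode parameters cannot absorb any of these three effects. Combining the theorems gives a characterization.

**Corollary 1.** *Assume (C1)–(C3), let $\alpha-\beta$ lie in an interval of length $c_0$, and let $M$ be sufficiently large. Then $\mathcal R_n\to0$ in probability if and only if $\rho\to0$ and $\nu=\omega$.*

Condition (c) comes from a local instability, so consistency might be lost at a smaller value of $\kappa$. The next theorem excludes this for well-conditioned Gaussian laws, for which $\bar\Sigma=\Sigma$. These laws are unbounded, so $M$ must increase with the desired accuracy.

**Theorem 3.** *Assume (C1) with $\rho_0=0$, and let $\nu=\omega=N(0,\Sigma)$ with $\lambda_1<1$.*

*(a) If $\kappa>\lambda_k$, there is $c>0$ such that $P(\mathcal R_n\ge c)\to1$ for every sufficiently large $M$.*

*(b) If $\kappa<\lambda_k$ and $\lambda_1^2<\lambda_k$, then for each $\epsilon>0$, $P(\mathcal R_n\le\epsilon)\to1$ for every sufficiently large $M$.*

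The condition $\lambda_1<1$ is equivalent to $\mathbb EK<\infty$. The condition $\lambda_1^2<\lambda_k$ is automatic if $k=1$ or $\Sigma$ is isotropic. Under it, the critical activity index equals the variance of the weakest latent dimension.

## 4. Comparison with published simulations

We report no new simulations, but Theorem 1 suggests a check against Cases 1 and 2 of Fan et al. (2024). There, $\alpha,\beta,\gamma$ are independent and share a uniform law. We take $n_2=2n_1$, as indicated by their Tables 1 and 3 and their timing example, although their design description reverses the ratio. Then
$$
\ln d-\alpha=\ln\{(1+2e^{\beta-\alpha})/\sqrt5\}.
$$
A second-order expansion gives the mean square $0.086+0.510\operatorname{Var}(\beta-\alpha)$. Dividing by the second moment of their $\alpha^*$ predicts their relative error $\Delta_\alpha$.

**Table 1.** Predicted and published errors for $k=2$. Ranges cover $n_1=200,\dots,600$. The latent-vector errors $\Delta_Z$ are for $n_1=600$.

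| Design | Predicted $\Delta_\alpha$ | $\Delta_\alpha$, zero-filled | $\Delta_Z$, zero-filled | $\Delta_Z$, correct model |
|---|---|---|---|---|
| Case 1, density 0.220 | 0.22 | 0.228–0.231 | 0.095 | 0.021 |
| Case 2, density 0.077 | 0.11 | 0.105–0.107 | 0.065 | 0.073 |

Both plateaus are close to the predictions. Their $Z$ and $W$ are generated by the same recipe, so Theorem 1 also suggests that the disadvantage in $\Delta_Z$ should shrink with the density. It does so for $k=4$ as well, from 0.116 against 0.039 to 0.137 against 0.110. This comparison is only indicative, because the designs do not satisfy our conditions exactly.

## 5. Conclusions

In a sparse network whose modes share a latent distribution, an invented block of zeros need not cost anything in the estimation of the latent vectors. Bias is caused by nonvanishing density, by unequal latent distributions, and by sufficiently unequal activity. These are the situations in which the model of Fan et al. (2024) is needed for embedding. Link probabilities require its separate degree parameters even in the favorable case.

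Two questions remain open. First, we have located the critical activity index only under the Gaussian conditions of Theorem 3(b). For bounded laws, there is a gap between Theorem 1 and Theorem 2(c). Second, our results concern global minimizers, and guarantees for gradient descent would require further work.

## Appendix

Appendix A proves Proposition 1, and Appendices B–D prove Theorems 1–3. Constants may change from line to line. Write $b_\rho(z)=\rho^{-1}\ln(1+\rho e^z)$ and $b_0(z)=e^z$. Primes on these functions denote derivatives.

## Appendix A. Proof of Proposition 1

The means follow from the definitions. Substituting for $t$ and $d$ gives
$$
dd'-tt'=f_\beta f_\gamma'+f_\gamma f_\beta'+\frac{m_\alpha}{m_\beta}(f_\alpha f_\beta'+f_\beta f_\alpha')-\frac{m_\alpha^2}{m_\beta^2}f_\beta f_\beta'.
$$
Adding $rr'$ proves (5).

Self-adjointness in (b) is immediate. With $w=md$,
$$
\frac rw=\frac{\chi(s-p)}{m_\alpha(1-p)},\qquad \frac tw=\frac1m-\frac{\chi m(1-s)}{m_\beta m_\gamma}.
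$$
Also $\mathbb E(\chi w)=m_\alpha^2/p=m_\beta m_\gamma/(1-p)=m^2/(2-p)$. Hence
$$
\mathbb E\frac{r^2}w=\frac\eta{1-p},\qquad \mathbb E\frac{t^2}w=1-p+\frac{\eta p(2-p)}{1-p},\qquad \Big(\mathbb E\frac{rt}w\Big)^2=\frac{\eta^2p(2-p)}{(1-p)^2}.
$$
The nonzero eigenvalues of $T_0$ are those of this $2\times2$ Gram matrix multiplied by $\operatorname{diag}(1,-1)$. The product has trace $-(1-p)(1-\eta)$ and determinant $-\eta$. ∎

## Appendix B. Proof of Theorem 1

In this appendix, "ave" averages over nodes or ordered pairs, and $\|\cdot\|_q$ is the corresponding $L^q$ norm.

**Lemma 1.** *Let $X_u,Y_u\in\mathbb R^k$, with $\|X_u\|\le R_1$ and $S=\operatorname{ave}X_uX_u^\top\succeq\lambda I\succ0$. Suppose $S_1=\operatorname{ave}X_uY_u^\top$ is symmetric and positive semidefinite. Put $G_{uv}=Y_u^\top Y_v-X_u^\top X_v$. Then, with $C=C(k,R_1,\lambda)$,*
$$
\|Y-X\|_2\le C(1+\|Y\|_2)\|G\|_2,\qquad \|Y-X\|_1^2\le C\min(\|G\|_1,\|G\|_1^2).
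$$

**Proof.** We have $\operatorname{ave}G_{uv}X_vX_u^\top=S_1^2-S^2$ and
$$
\langle S_1^2-S^2,S_1-S\rangle=\operatorname{tr}\{(S_1-S)^2(S_1+S)\}\ge\lambda\|S_1-S\|_F^2.
$$
Thus $\|S_1-S\|_F\le R_1^2\|G\|_1/\lambda$. The identity
$$
S(Y_u-X_u)=(S-S_1)Y_u+\operatorname{ave}_vG_{uv}X_v
$$
now gives $\|Y-X\|_q\le C(1+\|Y\|_q)\|G\|_q$ for $q=1,2$. For each coordinate $l$,
$$
(\operatorname{ave}|Y_{ul}|)^2\le\|\operatorname{ave}\operatorname{sgn}(Y_{ul})Y_u\|^2\le R_1^2+\|G\|_1.
$$
The second claim follows by treating $\|G\|_1\le1$ and $\|G\|_1>1$ separately. ∎

**Proof of Theorem 1.** Inequalities below hold on events whose probability tends to one.

*Step 1: a comparison point.* Let $\bar x_u=(1,x_u^\top)^\top$ and $\bar K_{uv}=d_ud_ve^{x_u^\top x_v}$. Let $N$ be $B/\rho$ minus its conditional mean given the node parameters. Define
$$
H_u=\operatorname{ave}_v\bar K_{uv}\bar x_v\bar x_v^\top,\qquad \varepsilon_u=(\varepsilon_u^a,\varepsilon_u^X)=H_u^{-1}\operatorname{ave}_vN_{uv}\bar x_v.
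$$
Uniformly in $u$, $H_u\succeq cI$. Conditionally on the node parameters, $\varepsilon_u$ is centered and
$$
\mathbb E\|\varepsilon_u\|^4\le\frac C{(n\rho)^2},\qquad \|\operatorname{Cov}(\varepsilon_u,\varepsilon_v)\|\le\frac C{n^2\rho}\quad(u\ne v).\tag{S1}
$$
Bernstein's inequality gives $\max_u\|\varepsilon_u\|=o_p(1)$.

We also use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $\bar d/n$, and $\bar d\ge c\ln n$, the centered adjacency matrix has spectral norm $O_p(\bar d^{1/2})$. Hence $\|N\|_{\rm op}/n=O_p\{(n\rho)^{-1/2}\}$.

Put $(\tilde a_u,\tilde X_u)=(\ln d_u,x_u)+\varepsilon_u$, with associated matrix $\tilde\theta$. After centering by (3), this point is feasible if $M_0$ is large enough. Let $\Delta=\hat\theta-\tilde\theta$ and $G=B/\rho-b_\rho'(\tilde\theta)$. Optimality gives
$$
\mathcal D:=\operatorname{ave}\{b_\rho(\hat\theta)-b_\rho(\tilde\theta)-b_\rho'(\tilde\theta)\Delta\}\le\operatorname{ave}(G\Delta).\tag{S2}
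$$

*Step 2: curvature.* Apply (3) to the estimator so that its latent vectors have the same mean as $\tilde X$, and a symmetric positive semidefinite cross-covariance with $\tilde X$. Write the result as $(\tilde a+h^a,\tilde X+h)$. Then
$$
\Delta_{uv}=h_u^a+h_v^a+h_u^\top\tilde X_v+\tilde X_u^\top h_v+h_u^\top h_v.\tag{S3}
$$

Within distance one of any entry of $\tilde\theta$, $b_\rho''$ has a positive lower bound independent of $M$. Each summand of $\mathcal D$ thus dominates a multiple of the Huber function of $\Delta_{uv}$. By Jensen's inequality, $\mathcal D\ge c\min(\|\Delta\|_1,\|\Delta\|_1^2)$. Since $\hat\theta$ is bounded, also $\mathcal D\ge c_M\|\Delta\|_2^2$.

Double centering turns $\Delta$ into the difference of the centered Gram matrices, and increases either norm by a factor of at most four. Lemma 1 therefore bounds $h$. Equation (S3) then bounds $h^a$, because $\operatorname{ave}(h^a_u+h^a_v)^2\ge2\|h^a\|_2^2$. We obtain
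$$
\mathcal D\ge c_1\|h\|_1^2,\qquad \mathcal D\ge c_M(\|h\|_2^2+\|h^a\|_2^2),\tag{S4}
$$
where $c_1$ depends only on $k,R,\pi,\lambda_k$.

*Step 3: the quadratic term.* Decompose
$$
G=N+(K-\bar K)+(\bar K-e^{\tilde\theta})+G^0,\qquad |G^0_{uv}|\le C(\rho+1_{u=v}).
$$
The matrix $(t_ut_ve^{x_u^\top x_v})$ is positive semidefinite. Since $|r|\le e^R(e^{c_0}-1)$, (5) and (S4) give
$$
\operatorname{ave}(K-\bar K)_{uv}h_u^\top h_v\le e^{R^2}\|r\|_\infty^2\|h\|_1^2\le\mathcal D/2
$$
for small $c_0$. The other three parts of $G$ contribute at most $\{o_p(1)+C\rho\}\|h\|_2^2$.

*Step 4: the linear term.* Its coefficient is twice $q_u=\operatorname{ave}_vG_{uv}(1,\tilde X_v^\top)^\top$. Expand
$$
e^{\tilde\theta_{uv}}-\bar K_{uv}=\bar K_{uv}(\bar x_v^\top\varepsilon_u+\bar x_u^\top\varepsilon_v)+O(\|\varepsilon_u\|^2+\|\varepsilon_v\|^2).
$$
The term $H_u\varepsilon_u$ cancels $\operatorname{ave}_vN_{uv}\bar x_v$, leaving
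$$
\begin{aligned}
q_u={}&\operatorname{ave}_v(K-\bar K)_{uv}\bar x_v+\operatorname{ave}_vN_{uv}(0,\varepsilon_v^X)+\operatorname{ave}_vC_{uv}\varepsilon_v\\
&+O(\|\varepsilon_u\|^2+\|\varepsilon\|_2^2+\rho).
\end{aligned}
$$
Here the bounded matrices $C_{uv}$ depend only on node parameters. By Step 1, all terms after the first have combined norm at most $C\rho+O_p\{(n\rho)^{-1}\}$.

Up to $O_p(n^{-1/2})$ in norm, the first term equals
$$
\mathbb E'\{(r_ur'-t_ut')e^{x_u^\top x'}\bar x'\}=-t_u\,\mathbb E(\chi t)\int e^{x_u^\top z}(1,z^\top)^\top(\nu-\omega)(dz).
$$
This uses independence and $\mathbb Er=\mathbb Et=0$. The integral consists of the value and gradient at $x_u$ of $\langle\Phi(\cdot),\mathbb E\Phi(Z)-\mathbb E\Phi(W)\rangle$, so it is $O(\mathrm{MMD})$.

Combining (S2)–(S4) with Steps 3 and 4, and using that $\|h\|_2$ is bounded, gives
$$
\|h\|_2+\|h^a\|_2\le C(\mathrm{MMD}+\rho)+O_p\{n^{-1/2}+(n\rho)^{-1}\}.\tag{S5}
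$$
The translation used in Step 2 is the mean of $x+\varepsilon^X+h$ over $\mathcal V_1$, so it obeys the same bound. Consequently,
$$
(\hat a_u,O\hat X_u)=(\ln d_u,x_u)+\varepsilon_u+\text{a remainder bounded as in (S5)}.
$$
This proves (a).

*Step 5: efficiency.* Under (b), the remainder is $o_p\{(n\rho)^{-1/2}\}$. By Hoeffding's inequality, both $H_u$ and $\operatorname{ave}_vK_{uv}\bar x_v\bar x_v^\top$ equal
$$
md_u\,\mathbb E'(e^{x_u^\top x'}\bar x'\bar x'^\top)+o_p(1)
$$
uniformly in $u$. Thus $n\rho\operatorname{Cov}(\varepsilon_u)$ is asymptotically the inverse of this matrix. For $u\in\mathcal V_1$, its lower right block is $\mathcal I_u^{-1}$.

Two different $\varepsilon_u$ share only one edge. Removing it changes $\sqrt{n\rho}\,\varepsilon_u$ by a variable with fourth moment $O\{(n^2\rho)^{-1}\}$. By (S1) and Chebyshev's inequality,
$$
\frac{n\rho}{n_1}\sum_{i\in\mathcal V_1}\|\varepsilon_i^X\|^2\to\mathbb E\operatorname{tr}(\mathcal I^{-1})
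$$
in probability. Minimizing over $O$ can remove at most the projection of the error onto the column space of $(Z_1,\dots,Z_{n_1})^\top$. By (S1), that projection of $\varepsilon^X$ has mean square $O_p\{(n^2\rho)^{-1}\}$, which is negligible. ∎

## Appendix C. Proof of Theorem 2

Write $b=b_{\rho_0}$ and $K_0=K/(1+\rho_0K)$. Let $\mathcal C_M$ be the set of joint laws of $(U,a,y)$ with the prescribed marginal for $U$, with $|a|,\|y\|\le M$, and with $\mathbb E(\chi y)=0$. For $\theta=a+a'+y^\top y'$, define
$$
\mathcal L=\mathbb E\{b(\theta)-K_0\theta\},\qquad \mathcal R=\min_O\mathbb E(\|Oy-x\|^2\mid\chi=1).
$$
If $\mathbb EK<\infty$, both functionals are continuous on the weakly compact set $\mathcal C_M$. Let $\mathcal R_M^-$ and $\mathcal R_M^+$ be the smallest and largest values of $\mathcal R$ among minimizers of $\mathcal L$. The next lemma is an argmin argument in the spirit of White (1982) and Davison and Austern (2023).

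**Lemma 2.** *Assume (C1) and $\mathbb EK<\infty$. For every $\epsilon>0$,*
$$
P(\mathcal R_M^--\epsilon\le\mathcal R_n\le\mathcal R_M^++\epsilon)\to1.
$$

**Proof.** Every feasible $\theta$ is a sum of $k+2$ rank-one matrices with bounded factors. With $N$ as in Appendix B, conditional Bernstein bounds and a union bound give
$$
\sup_\theta|\langle\rho N,\theta\rangle|\le C\max_{\sigma_1,\sigma_2\in\{\pm1\}^n}|\rho\,\sigma_1^\top N\sigma_2|=O_p(\sqrt{n^3\rho}+n)=o_p(n^2\rho).
$$
The off-diagonal average of $|K/(1+\rho K)-K_0|$ tends to zero in mean. The empirical law of the nodes converges, as does the empirical second moment of $Z$. For each integer $T$, the off-diagonal average of $(K_0-T)_+$ converges to its expectation.

Any subsequence has a further subsequence along which all these limits hold almost surely. Along it, truncation of $K_0$ shows that $L/(n^2\rho)\to\mathcal L$ whenever the empirical laws of feasible points converge. The error converges to $\mathcal R$ as well.

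A fixed minimizer of $\mathcal L$ is such a limit. Indeed, sample $(a_u,X_u)$ from its conditional law given $U_u$, subtract the first-mode mean from $X$, and shrink $X$ by a factor tending to one. Every limit law of the estimator therefore minimizes $\mathcal L$. ∎

**Lemma 3.** *Assume (C1) and $\rho_0=0$. Let $\nu=\omega$ be bounded, or Gaussian with $\lambda_1<1$. Let $\bar\theta$ and $\bar{\mathcal L}$ correspond to $(a,y)=(\ln d,x)$.*

*(a) If $|a|+\|y\|\le C(1+\|x\|)$, then, with $h=y-x$ and $\Delta=\theta-\bar\theta$,*
$$
\mathcal L-\bar{\mathcal L}=\mathbb E\{e^{\bar\theta}(e^\Delta-1-\Delta)\}-\mathbb E\{(rr'-tt')e^{x^\top x'}h^\top h'\}.\tag{S6}
$$
*(b) If $\kappa>\lambda_{\min}(\bar\Sigma)$, arbitrarily small perturbations of $(\ln d,x)$ have $\mathcal L<\bar{\mathcal L}$.*

**Proof.** Since $\nu=\omega$, $x$ is independent of $(d,r,t)$. We have
$$
\Delta=(a-\ln d+h^\top x')+(a'-\ln d'+x^\top h')+h^\top h'.
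$$
Both bracketed terms integrate to zero against $(rr'-tt')e^{x^\top x'}$, because $\mathbb Er=\mathbb Et=0$. Together with (5), this proves (a).

For (b), take $T_0g=\kappa g$ with $m\mathbb E(dg^2)=1$. The function $g$ is a combination of $r/d$ and $t/d$. It is therefore bounded and independent of $x$, with $\mathbb E(dg)=0$. For a unit vector $\zeta$, set
$$
y=x+\epsilon g\zeta,\qquad a=\ln d-\epsilon g\,\zeta^\top\nabla\phi(x).
$$
Then
$$
\Delta=\epsilon g\,\zeta^\top\{x'-\nabla\phi(x)\}+\epsilon g'\zeta^\top\{x-\nabla\phi(x')\}+\epsilon^2gg'.
$$
Expand (S6) in $\epsilon$. The second-order cross term vanishes because $\mathbb E(dg)=0$, so
$$
\mathcal L-\bar{\mathcal L}=\epsilon^2\,\mathbb Ee^{\phi(Z)}\,(\zeta^\top\bar\Sigma\zeta-\kappa)+O(\epsilon^3).
$$
Choose $\zeta$ to minimize $\zeta^\top\bar\Sigma\zeta$. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to exclude a minimizer with $\mathcal R=0$. Suppose one exists, and rotate it so that $y=x$ on the first mode. Define
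$$
\Psi(a,y)=\mathbb E'b(a+a'+y^\top y'),\qquad Q(U)=(Q_0,Q_1)=\mathbb E'\{K_0(U,U')(1,y')\}.
$$
The derivative of $\mathcal L$ in a bounded direction $(\dot a,\dot y)$ is $2\mathbb E\langle(\dot a,\dot y),\nabla\Psi(a,y)-Q(U)\rangle$. Since $\Sigma\succ0$, $\Psi$ is strictly convex.

*Step 1: inactive constraints.* Constants in this step do not depend on $M$. Comparison with $(a,y)=0$ gives $\mathcal L\le1$. The integrand is nonnegative for two second-mode nodes, and is at least $c|\theta|-C$ otherwise. Hence $\mathbb E(\chi|\theta|)\le C$.

Restricting to two first-mode nodes and applying Jensen's inequality gives $\mathbb E(\chi|a|)\le C$. For fixed $(a_0,y_0)$, we have $\mathbb E|a_0+Z^\top y_0|\ge c(|a_0|+\|y_0\|)$. It follows that $\mathbb E(|a|+\|y\|)\le C$.

With $R_2=2R+R^2$, we have $\pi b'(-R_2)\le Q_0\le b'(R_2)$. For $\|y\|\le R$, Markov's inequality gives
$$
\partial_a\Psi(a,y)\ge(1-C/T)\,b'(a-T).
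$$
Choosing $T$ large shows that $\partial_a\Psi>Q_0$ once $a$ exceeds a constant.

For the opposite bound, if $\rho_0>0$, then $\partial_a\Psi\le b'(a+T)+C/(T\rho_0)$. If $\rho_0=0$, the inequality $e^\theta-K\theta\ge e^\theta/2-C$ gives $\mathbb Ee^\theta\le C$, and hence
$$
\partial_a\Psi=e^a\langle\Phi(y),\mathbb E'e^{a'}\Phi(y')\rangle\le e^{a+R^2/2}(\mathbb Ee^\theta)^{1/2}\le Ce^a.
$$
In both cases, $\partial_a\Psi<Q_0$ once $a$ is below a constant.

Moving an extreme value of $a$ toward zero would therefore reduce $\mathcal L$. So $|a|\le C$ almost surely on $\{\|y\|\le R\}$. For large $M$, the bounds involving $M$ are inactive on this event.

*Step 2: analytic continuation.* On the first mode, only the centering constraint remains. Thus, for a constant vector $\ell$,
$$
\nabla\Psi(a,z)-Q(\alpha,\beta,z)=(0,\ell).\tag{S7}
$$
The defining formula for $Q$ is real analytic on $\mathbb R^{k+2}$, with $0<Q_0<1/\rho_0$, where $1/0=\infty$. The map $a\mapsto\partial_a\Psi(a,z)$ has positive derivative and this same interval as its range. The first coordinate of (S7) therefore defines an analytic function $a(\alpha,\beta,z)$ on $\mathbb R^{k+2}$.

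By (C3) and continuity, the remaining coordinates hold on an open set, and hence everywhere. Let $\alpha,\beta\to-\infty$. Then $Q\to0$ and $\|\nabla_y\Psi\|\le M\partial_a\Psi\to0$, so $\ell=0$.

*Step 3: the dense case.* Suppose $\rho_0>0$, and let $\alpha\to\infty$ and $\beta\to-\infty$. For every $z$, we have $Q\to(\pi/\rho_0,0)$. Since $0<\pi<1$, $a(\alpha,\beta,z)$ has a finite limit $a_\infty(z)$. Hence
$$
\nabla\Psi(a_\infty(z),z)=(\pi/\rho_0,0)\quad\text{for every }z.
$$
This contradicts strict convexity. Thus $\rho_0=0$.

*Step 4: the sparse case.* Now $\Psi(a,z)=e^{a+\psi(z)}$, where $\psi(z)=\ln\mathbb Ee^{a'+z^\top y'}$. Equation (S7) gives $Q_1=Q_0\nabla\psi(z)$, an identity linear in $(e^\alpha,e^\beta)$.

The coefficient of $e^\alpha$ gives $\nabla\psi=\nabla\phi$. By uniqueness of Laplace transforms, the $e^a$-weighted law of $y$ is $\nu$. In particular, $\|y\|\le R$ on both modes.

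By Step 1, $\nabla\Psi=Q$ also holds on the second mode. There it gives $\nabla\phi(y)=\nabla\phi(W)$, so $y=W$. The coefficient of $e^\beta$ now gives
$$
\nabla\ln\mathbb Ee^{z^\top W}=\nabla\phi(z),
$$
and therefore $\omega=\nu$.

Finally, $\partial_a\Psi=Q_0$ becomes $e^a\,\mathbb Ee^{a'}=md$, so $a=\ln d$. The minimizer is thus $(\ln d,x)$. The perturbations in Lemma 3(b) are feasible after centering by (3), so $\kappa\le\lambda_{\min}(\bar\Sigma)$. None of (a)–(c) holds, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $\Lambda=\mathbb EK$. Write $\mathbb E_\mu$ for expectation weighted by the density $q=mde^{\phi(x)}/\Lambda$, which is bounded away from zero. Under this weighting,
$$
x\sim N(0,V),\qquad V=\operatorname{diag}\{\lambda_l/(1-\lambda_l^2)\}.
$$

The operator $T\psi=\mathbb E'(K\psi')/(\Lambda q)$ is self-adjoint on $L^2(\mu)$. By (5), on functions of $U$ it is the tensor product of $g\mapsto\mathbb E(dg)/m+T_0g$ and the Mehler operator $\psi\mapsto\mathbb E\psi(\Sigma x+Z)$. The latter has Hermite eigenfunctions with eigenvalues $\prod_l\lambda_l^{j_l}$. Additional randomness in $(a,y)$ adds only the eigenvalue zero.

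Consequently, the coordinates of $x$ are eigenfunctions of $T$ with eigenvalues $\lambda_l$. On the orthogonal complement of these coordinates and the constants,
$$
T\preceq\lambda_*I,\qquad\lambda_*=\max(\kappa,\lambda_1^2).\tag{S8}
$$

The next lemma gives a global lower bound on the loss. It writes $\mathbb Ee^\theta$ as a squared kernel norm, a device also used in entropic optimal transport (Feydy et al., 2019). Let $J(c)=-\frac12\ln(1-c^2)$.

**Lemma 4.** *Let $(a,y)$ be bounded. Apply (3) so that $\mathbb E_\mu y=0$ and $\mathbb E_\mu yy^\top=\operatorname{diag}(\tau_1,\dots,\tau_k)$, with $\tau_1\ge\dots\ge\tau_k$. For all $c_l\in[0,1)$,*
$$
\frac{\mathcal L-\bar{\mathcal L}}\Lambda\ge\sum_l\{c_l\tau_l-J(c_l)+J(\lambda_l)\}-\mathbb E_\mu(y^\top Ty).\tag{S9}
$$

**Proof.** With $F=\mathbb E\{e^a\Phi(y)\}$,
$$
\mathcal L=\|F\|^2-2\Lambda\mathbb E_\mu a-\Lambda\mathbb E_\mu(y^\top Ty),\qquad \|F\|^2\ge\Lambda+\Lambda\ln(\|F\|^2/\Lambda).
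$$
Let $F_c=\mathbb E\Phi(\xi)$ with $\xi\sim N(0,\operatorname{diag}(c_l))$. Then $\ln\|F_c\|^2=\sum_lJ(c_l)$. By Jensen's inequality,
$$
\ln\langle F,F_c\rangle=\ln\mathbb E_\mu\exp\Big(a+\tfrac12\sum_lc_ly_l^2-\ln q\Big)\ge\mathbb E_\mu(a-\ln q)+\tfrac12\sum_lc_l\tau_l.
$$
The Cauchy–Schwarz inequality now yields
$$
\mathcal L/\Lambda\ge1-\ln\Lambda-2\mathbb E_\mu\ln q+\sum_l\{c_l\tau_l-J(c_l)\}-\mathbb E_\mu(y^\top Ty).
$$
For $(a,y)=(\ln d,x)$ and $c_l=\lambda_l$, all three inequalities are equalities. Thus
$$
\bar{\mathcal L}/\Lambda=1-\ln\Lambda-2\mathbb E_\mu\ln q-\sum_lJ(\lambda_l).
$$
Subtracting proves (S9). ∎

**Proof of Theorem 3(a).** Take a perturbation from Lemma 3(b), set $(a,y)=0$ where $\|x\|$ is large, and center by (3). By dominated convergence, $\min_{\mathcal C_M}\mathcal L\le\bar{\mathcal L}-c$ for some $c>0$ and all large $M$.

Suppose $\mathcal R_M^-\to0$ along a sequence $M\to\infty$. After rotation, the corresponding minimizers satisfy $\mathbb E(\chi\|h\|^2)\to0$, where $h=y-x$. Apply (S9) with all $c_l$ equal to one number in $(\max(\lambda_1,\kappa),1)$. This shows that $\sum_l\tau_l$ is bounded. Since $\mathbb E(\chi y)=0$ and $q$ is bounded below, $\mathbb E_\mu y$ is bounded too. Hence $\mathbb E(e^{\phi(x)}\|h\|^2)\le C$.

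In (S6), the first term and the term involving $t$ are nonnegative, and $r$ vanishes on the second mode. Therefore
$$
\mathcal L-\bar{\mathcal L}\ge-C\{\mathbb E(\chi\|h\|e^{\|x\|^2/2})\}^2.
$$
On any fixed ball, the last expectation tends to zero. Outside a large ball, it is uniformly small by the Cauchy–Schwarz inequality, because $\mathbb Ee^{\|x\|^2-\phi(x)}<\infty$. The latter holds since $\lambda_l+\lambda_l^{-1}>2$.

Thus $\liminf(\mathcal L-\bar{\mathcal L})\ge0$, a contradiction. So $\liminf_M\mathcal R_M^->0$, and Lemma 2 applies. ∎

**Proof of Theorem 3(b).** Truncating $(\ln d,x)$ gives $\limsup_M\min_{\mathcal C_M}\mathcal L\le\bar{\mathcal L}$. Take any minimizers with $M\to\infty$, normalized as in Lemma 4. By (S9),
$$
\frac{\mathcal L-\bar{\mathcal L}}\Lambda\ge\sum_l\sup_{0\le c<1}\{(c-\lambda_l)\tau_l-J(c)+J(\lambda_l)\}+\Big\{\sum_l\lambda_l\tau_l-\mathbb E_\mu(y^\top Ty)\Big\}.
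$$
Each supremum is a nonnegative convex function of $\tau_l$, vanishing only at $J'(\lambda_l)=V_{ll}$.

Write $y=HV^{-1/2}x+y^\perp$, where $y^\perp$ is orthogonal to the constants and to $x$. By (S8), adding $\lambda_k-\lambda_*$ to $T$ on that complement leaves its $k$ largest eigenvalues unchanged. Ky Fan's maximum principle and summation by parts then give
$$
\sum_l\lambda_l\tau_l-\mathbb E_\mu(y^\top Ty)\ge(\lambda_k-\lambda_*)\,\mathbb E_\mu\|y^\perp\|^2.
$$
All these nonnegative terms must tend to zero. Hence $y^\perp\to0$, and every limit of $H$ satisfies
$$
HH^\top=V,\qquad \operatorname{tr}(\Sigma H^\top H)=\sum_l\lambda_lV_{ll}.
$$

If the trace of a product of symmetric matrices equals the sum of the products of their ordered eigenvalues, the matrices have a common ordered eigenbasis (Theobald, 1975). Since $V_{ll}$ is a function of $\lambda_l$, it follows that $H^\top H=V$. Thus $HV^{-1/2}$ is orthogonal.

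The minimizers therefore approach rotations of $x$ in $L^2(\mu)$, and hence in the unweighted norm. Restoring the first-mode centering cannot increase the first-mode error. So $\mathcal R_M^+\to0$, and Lemma 2 completes the proof. ∎
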